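# Compliance-Blind Bandits: A Cubic Law for the Cost of Ignoring Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit that recommends treatments may or may not record which treatment was taken. We ask how much it can lose by not looking. Let $\alpha\sqrt T$ and $\beta\sqrt T$ be the minimax regrets with and without compliance information, with $\alpha$ rounded up to $1$ if smaller. For every convex model of compliance with constant overlap, and under arbitrary confounding, we prove that $\beta=O(\alpha^3+\alpha^2\log T)$. The bound does not depend on the number of arms. In particular, compliance information can turn linear regret into roughly $T^{2/3}$, but never into $o(T^{2/3})$. Populations without defiers attain the cube, up to logarithmic factors. If the distribution of compliance behaviors is known, the cube becomes a square, and this exponent is also optimal.

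## 1 Introduction

Finding out what patients did takes effort. Someone has to count pills, run blood tests or query a pharmacy. Della Penna, Reid and Balduzzi (2016) introduced bandits that receive this information after each recommendation, and showed by example that it can speed up learning. Their baseline is the `Chosen` protocol, which credits each reward to the recommendation and discards the treatment taken. In this paper we ask how far the best algorithm under `Chosen` can fall behind the best algorithm that sees everything.

As a running example, consider a clinic with a few treatments and many ways to encourage them: reminders, subsidies, choices of wording. The clinic has some knowledge of how patients respond. It may know, for instance, that a larger subsidy never puts anyone off. It knows nothing about how a patient's responsiveness is related to their health.

We allow both algorithms to use this knowledge, and compare their minimax regrets $\alpha\sqrt T$ (compliance observed) and $\beta\sqrt T$ (compliance ignored). The two turn out to be polynomially related. Omitting logarithms and the dependence on an overlap parameter, the results are as follows.

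| Knowledge about compliance | Bound | Exponent attained with |
|---|---|---|
| Any convex set of populations | $\beta\lesssim\alpha^3$ | two treatments, no defiers |
| The exact population | $\beta\lesssim\alpha^2$ | four treatments |
| The exact population, with two treatments and a constant share of always-takers | $\beta\lesssim\alpha$ | (trivially) |

An ordinary $k$-armed bandit has regret of order $\sqrt{kT}$, so $\alpha^2$ and $\beta^2$ are effective numbers of arms. The first row says that compliance information reduces the effective number of arms, at best, to its cube root.

**Outline.** Section 2 defines the setting. Section 3 proves the first two bounds using Thompson sampling on a shortlist of arms. The analysis rests on a lemma that converts the existence of a good compliance-aware algorithm into a constraint on mean rewards alone. Its proof is in the Appendix. Section 4 shows that the exponents are optimal and that convexity is needed.

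**Comparison with earlier work.** Kallus (2018) and Della Penna (2026) distinguish several objectives under noncompliance. Ours is the intent-to-treat regret, measured against the best recommendation. Stirn and Jebara (2018) study how noncompliance changes the instance-dependent bounds for Thompson sampling.

Causal bandits and mediator feedback exploit the assumption that rewards are independent of the arm given the treatment (Bilodeau et al., 2022; Eldowa et al., 2024). Under that assumption, and with known treatment probabilities, Liu et al. (2024) discard the treatment and solve a linear bandit. Eldowa et al. give a family of problems on which discarding it increases regret. The assumption fails under confounding.

The closest separation is due to Cesa-Bianchi et al. (2024). In first-price auctions, they show that disclosing the winning bid improves linear regret to $\tilde\Theta(T^{2/3})$. Section 4.1 adapts their hidden pair of thresholds and their idea of discretizing by quantiles. Finally, the decision-estimation coefficient bounds the regret of convex problems from both sides, for one feedback model at a time (Foster et al., 2021, 2022). To our knowledge, no earlier result bounds the regret without compliance information in terms of the regret with it, uniformly over confounded compliance models.

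## 2 Models of Compliance

We start with two informal reasons to observe compliance when outcomes are confounded.

First, it shows where patients change their minds. If take-up increases with the subsidy, and is nearly equal at two levels, then all levels between them are nearly equivalent. Equal *rewards* at the two levels say nothing about the levels between, since one group of patients may be helped and the next harmed.

Second, it separates effects that cancel. A gain among patients on one treatment may be offset by a loss among patients on another. The average reward hides both.

These mechanisms produce the exponents $3$ and $2$ respectively. Our main theorem shows that neither a combination of the two nor any other mechanism produces a larger exponent.

### 2.1 Formal setting

There are $k$ recommendations, or arms, and a finite set $\mathcal A$ of treatments. The setting of Della Penna et al. is $\mathcal A=[k]$. The horizon is $T\ge2$. Logarithms are natural unless marked, and $O(\cdot)$ hides only absolute constants.

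**Definition 1 (instances).** A *behavior* is a function $\nu:[k]\to\mathcal A$. A *population* is a distribution $P$ on behaviors. An *instance* is a population together with a reward table $r(\nu,a)\in[0,1]$.

In round $t$ the player picks an arm $c_t$, and a hidden behavior $\nu_t\sim P$ is drawn independently. The treatment taken is $a_t=\nu_t(c_t)$. The reward $r_t$ is Bernoulli with mean $r(\nu_t,a_t)$. The *mean vector* and the *regret* are

$$\mu(c)=\sum_\nu P(\nu)\,r(\nu,\nu(c)),\qquad T\max_c\mu(c)-\mathbb E\sum_{t=1}^T\mu(c_t).$$

General rewards in $[0,1]$ give the same minimax values, because the player can replace a reward by a coin flip with that bias.

**Definition 2 (compliance models).** A *model* is a nonempty set $\mathcal P$ of populations. Its instances are all pairs $(P,r)$ with $P\in\mathcal P$ and $r$ arbitrary. Write $P(a|c)$ for the probability that $\nu(c)=a$. The model has *overlap* $\kappa\in(0,1]$ if some $P^\circ\in\mathcal P$ satisfies $P^\circ(a|c)\ge\kappa$ for every pair $(c,a)$ that has positive probability under some member of $\mathcal P$.

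Excluding behaviors, bounding the shares of subpopulations, and specifying take-up rates all give convex models. Overlap concerns only one member of the model, which need not be the true population. A convex model that contains the point mass on each constant behavior has overlap $1/|\mathcal A|$. The model in which every patient either follows the advice or takes nothing has overlap $1/2$, for any $k$.

**Definition 3 (aware and blind players).** An *aware* player observes $(a_t,r_t)$. A *blind* player observes only $r_t$, as under `Chosen`. Both know $\mathcal P$ and $T$, and both may randomize. Let $A_T$ and $B_T$ be their minimax regrets over the instances of the model, and set

$$\alpha=\max\{1,A_T/\sqrt T\},\qquad \beta=B_T/\sqrt T.$$

Clearly $A_T\le B_T$. Both values are attained, since there are finitely many deterministic players. In statements about rates, the model may vary with $T$.

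### 2.2 Signals

A signal records how each treatment contributes to the mean reward of each arm.

**Definition 4 (signals).** For a population $P$, let $Z_P$ be the set of functions

$$g(c,a)=\sum_\nu P(\nu)\,w(\nu,a)\,\mathbf 1[\nu(c)=a],\qquad |w(\nu,a)|\le1 .$$

Write $\bar g(c)=\sum_a g(c,a)$, and let $\mathcal F=\{\bar g: g\in Z_P,\ P\in\mathcal P\}$.

The set $Z_P$ is compact and convex and contains $0$. It is closed under changing the sign of any one column $g(\cdot,a)$. Taking $w=2r-1$ shows that $\mathcal F\subseteq[-1,1]^k$ consists of the vectors $2\mu-1$, where $\mu$ is a mean vector of the model.

**Lemma 1 (mixing).** *If $g_i\in Z_{P_i}$ and $\lambda_i$ are convex weights, then $\sum_i\lambda_ig_i\in Z_P$ for $P=\sum_i\lambda_iP_i$. In a convex model, the mean vectors form a convex set, and the difference of any two lies in $\mathcal F$.*

*Proof.* Take $w(\nu,a)=\sum_i\lambda_iP_i(\nu)w_i(\nu,a)/P(\nu)$ where $P(\nu)>0$, and $w=0$ elsewhere. This proves the first claim. For a convex model it follows that $\mathcal F$ is convex. It is also symmetric, so it contains $\frac12(2\mu-1)-\frac12(2\mu'-1)=\mu-\mu'$. ∎

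### 2.3 Two treatments and a known population

In the simplest case, a blind player can manufacture the missing observations.

**Proposition 1.** *Let $\mathcal A=\{0,1\}$ and $\mathcal P=\{P\}$, and suppose the always-takers $\nu\equiv1$ have mass $\pi>0$. Then $B_T\le 4A_T/\pi$.*

*Proof.* Let $b=\sum_\nu P(\nu)r(\nu,0)$ and $\tau(\nu)=r(\nu,1)-r(\nu,0)$, so that $\mu(c)=b+\sum_\nu P(\nu)\tau(\nu)\nu(c)$. Define another reward table by

$$r'(\nu,0)=\tfrac12,\qquad r'(\nu,1)=\tfrac12+\tfrac{\pi}{4}\tau(\nu)+\tfrac b4\mathbf 1[\nu\equiv1].$$

Under $(P,r')$, the mean reward given arm $c$ and treatment $a$ is $\frac12+a\pi\mu(c)/(4P(1|c))$. The mean vector is therefore $\frac12+\frac\pi4\mu$.

A blind player facing $(P,r)$ can simulate this instance. After receiving $r_t$, it draws $a\sim P(\cdot|c_t)$ independently and flips a coin with bias $\frac12+a\pi r_t/(4P(1|c_t))$. It feeds both to a minimax aware player and copies that player's choices. Its regret is $4/\pi$ times the regret on $(P,r')$. ∎

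## 3 Algorithms

In general no such simulation exists, as Section 4 will show. Nevertheless, the following holds.

**Theorem 1 (cost of ignoring compliance).** *Every convex model with overlap $\kappa$ satisfies*

$$\beta=O\!\left(\frac{\alpha^3+\alpha^2\log T}{\kappa}\right).$$

*If the model consists of a single population, then $\beta=O(\kappa^{-1}\alpha^2\log T)$.*

When $A_T\ge\sqrt T\log T$, the first bound reads

$$B_T=O\!\left(\frac{A_T^3}{\kappa T}\right).$$

For constant overlap there are two consequences. If aware players achieve $\tilde O(\sqrt T)$ regret, then so do blind players. If blind players suffer linear regret, then aware players suffer $\Omega(T^{2/3})$.

Throughout this section and the Appendix, fix a convex model with overlap $\kappa$ and set

$$\delta=\frac{20\alpha}{\sqrt T},\qquad n=\left\lceil\frac{4000\alpha^2}{\kappa}\right\rceil,\qquad L=\lceil\log_2T\rceil,\qquad
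\Delta=\begin{cases}9\sqrt n\,\delta&\text{if }|\mathcal P|=1,\\ 24n\delta&\text{otherwise.}\end{cases}$$

The aware player enters the analysis only through the next lemma. It says that $2n$ vectors in $\mathcal F$ cannot each be large on an arm of their own and small on the arms of the others.

**Lemma 2 (no large diagonals).** *Let $N=2n$. For all $f_1,\dots,f_N\in\mathcal F$ and all arms $c_1,\dots,c_N$, not necessarily distinct,*

$$\min_i f_i(c_i)\le\Delta+2\sqrt n\,\Big(\frac1{N^2}\sum_{i\ne j}f_i(c_j)^2\Big)^{1/2}.$$

The proof is in the Appendix. We use the lemma twice: to control Thompson sampling, and to remove the dependence on $k$. All priors below are finitely supported distributions on the mean vectors of the model.

### 3.1 Thompson sampling under `Chosen`

> **Algorithm 1: `ShortlistThompson`**
>
> **Input:** a prior and a nonempty set $S\subseteq[k]$. Let $c^*$ be the best arm in $S$, with ties broken in a fixed order.
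>
> **For** $t=1$ **to** $T$:
> 1. Draw $c_t$ from the posterior distribution of $c^*$.
> 2. Pull $c_t$ and update the posterior using $(c_t,r_t)$ only.

**Proposition 2.** *Averaged over the prior, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T\big(\mu(c^*)-\mu(c_t)\big)\le1+2\Delta T+\sqrt{8nLT\log|S|}.$$

*Proof.* Let $(f,c)$ be a random element of $\mathcal F\times[k]$ with finitely many values, and let $(f',c')$ be an independent copy. We first show that

$$\mathbb Ef(c)\le\frac1T+2\Delta+4\sqrt{nL\;\mathbb Ef(c')^2}.\tag{1}$$

For $\ell\in[L]$, say that $(f,c)$ has level $\ell$ if $2^{-\ell}<f(c)\le2^{1-\ell}$. Let $\pi_\ell$ be the probability of this event, and ignore levels with $\pi_\ell=0$. Let $\rho_\ell^2$ be the conditional mean of $f(c')^2$ given that both pairs have level $\ell$.

Apply Lemma 2 to $N$ independent pairs conditioned to have level $\ell$. Taking expectations and using Jensen's inequality gives $2^{-\ell}\le\Delta+2\sqrt n\,\rho_\ell$. Hence

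$$\mathbb Ef(c)\le2^{-L}+2\sum_\ell\pi_\ell2^{-\ell}\le\frac1T+2\Delta+4\sqrt n\sum_\ell\pi_\ell\rho_\ell .$$

Since $\sum_\ell\pi_\ell^2\rho_\ell^2\le\mathbb Ef(c')^2$, Cauchy–Schwarz gives (1).

The rest is the argument of Russo and Van Roy (2016). Let $\mathbb E_t$ denote expectation given the history before round $t$, and let $q$ be the posterior distribution of $c^*$. For $q_j>0$, put $f_j=\mathbb E_t[\mu\mid c^*=j]-\mathbb E_t\mu$. This lies in $\mathcal F$ by Lemma 1. The conditional expected regret against $c^*$ in round $t$ is $\sum_jq_jf_j(j)$. By (1), it is at most

$$\frac1T+2\Delta+4\sqrt{nLv_t},\qquad\text{where } v_t=\sum_{j,c}q_jq_cf_j(c)^2.$$

By Pinsker's inequality, the mutual information between $c^*$ and $(c_t,r_t)$ given the history is at least $2v_t$. The chain rule then gives $\sum_t\mathbb Ev_t\le\frac12\log|S|$. Sum over $t$ and apply Cauchy–Schwarz. ∎

With $S=[k]$, ordinary Thompson sampling under `Chosen` thus has Bayesian regret

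$$O\big(\alpha^3/\kappa+\alpha\sqrt{\log k\,\log T/\kappa}\big)\cdot\sqrt T$$

for every prior.

### 3.2 Shortlisting

The factor $\log k$ can be arbitrarily large. Replacing the arms by a smaller set of near-optimal ones is a known remedy (Dong and Van Roy, 2018; Chen et al., 2024). Lemma 2 guarantees that a small enough set exists. Call $c$ *good* for $\mu$ if $\mu(c)\ge\max\mu-2\Delta$.

**Proposition 3.** *For every prior, some set of at most $\lceil4\log T\rceil(T+1)^{8n}$ arms contains a good arm with probability at least $1-1/T$.*

*Proof.* The *fingerprint* of $\mu$ on a list of arms is the list of values $\lfloor T\mu(c)\rfloor$ at those arms. Draw $\mu_1,\dots,\mu_{8n}$ independently from the prior, and let $c_i$ be the first maximizer of $\mu_i$. For each $i$, draw a fresh $\mu_i'$ from the prior, conditioned to have the same fingerprint as $\mu_i$ on $(c_j)_{j\ne i}$.

The vector $f_i=\mu_i-\mu_i'$ lies in $\mathcal F$, and $|f_i(c_j)|\le1/T$ for $j\ne i$. Since $2\sqrt n/T\le\Delta$, Lemma 2 shows that fewer than $2n$ indices have $f_i(c_i)>2\Delta$. By symmetry among the indices,

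$$\Pr\big[\mu_1'(c_1)\ge\max\mu_1-2\Delta\big]\ge\tfrac34 .$$

The list $(c_j)_{j\ne1}$ is independent of $\mu_1$. Given this list, both $\mu_1$ and $\mu_1'$ have the prior distribution. Given also their common fingerprint, they are independent and identically distributed. Thus $\max\mu_1\ge\max\mu_1'$ with probability at least $1/2$. It follows that $c_1$ is good for $\mu_1'$ with probability at least $1/4$.

Fix a value of the list for which this probability is still at least $1/4$. Given the fingerprint, $c_1$ is independent of $\mu_1'$. We can therefore replace it by one fixed arm per fingerprint without lowering the probability. This yields at most $(T+1)^{8n}$ arms, which include a good arm for a quarter of the prior mass.

Condition the prior on the remaining mass, if any, and repeat. After $\lceil4\log T\rceil$ steps the remaining mass is at most $(3/4)^{4\log T}\le1/T$. ∎

*Proof of Theorem 1.* Given a prior, run Algorithm 1 on the set $S$ from Proposition 3. Since $\log|S|=O(n\log T)$, its Bayesian regret against the best of all $k$ arms is at most

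$$2+4\Delta T+\sqrt{8nLT\log|S|}=O\big(\Delta T+n\sqrt T\log T\big).$$

There are finitely many deterministic blind players. By the minimax theorem, $B_T$ is the supremum over finitely supported priors of the optimal Bayesian regret, so it obeys the same bound. Finally, $n=O(\alpha^2/\kappa)$. In general $\Delta T=480n\alpha\sqrt T$, and for a single population $\Delta T=180\sqrt n\,\alpha\sqrt T=O(n\sqrt T)$. ∎

## 4 Extremal Populations

The lower bounds use the standard hidden-arm argument (Auer et al., 2002) and the estimate

$$\mathrm{kl}\big(\tfrac12,\tfrac12+x\big)=-\tfrac12\log(1-4x^2)\le\tfrac83x^2\qquad(|x|\le\tfrac14),\tag{2}$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions.

**Lemma 3 (hidden arm).** *Let $0<h\le1/4$ and $k\ge\max\{5,16h^2T\}$. If $c\mapsto\frac12+h\mathbf 1[c=j]$ is a mean vector of the model for every $j\in[k]$, then $B_T\ge hT/2$.*

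*Proof.* When all rewards are fair coins, a given blind player pulls some arm $j$ at most $T/k$ times in expectation. Now raise the mean of $j$ by $h$. By (2) and the chain rule, the relative entropy between the two laws of the history is at most $1/6$. Their total variation distance is therefore below $0.3$. The expected fraction of pulls of $j$ remains at most $1/5+0.3=1/2$. ∎

### 4.1 No defiers

Order the arms by strength of encouragement, and assume that stronger encouragement never deters a patient (Imbens and Angrist, 1994). The behaviors are then the thresholds $\nu_j(c)=\mathbf 1[c\ge j]$ for $j\in[k+1]$. Here $\nu_1$ is the always-taker, $\nu_{k+1}$ is the never-taker, and the others are compliers.

Let $\theta\in(0,\frac12]\cup\{1\}$ and $0<\eta\le\theta$. The model $\mathcal P_{\eta,\theta}$ consists of the populations in which thresholds have mass $\theta$, compliers have mass at most $\eta$, and everyone else always takes an outside treatment $\bot$. It is convex and has overlap $\kappa=\theta/2$. When $\theta=1$, only two treatments occur.

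**Theorem 2 (the cube is attained).** *If $k\ge\max\{5,\eta^2T\}$, then $\mathcal P_{\eta,\theta}$ satisfies*

$$B_T\ge\frac{\eta T}8,\qquad A_T=O\big((\eta\theta\log k\log T)^{1/3}\,T^{2/3}\big).$$

Whenever $\eta\theta\ge T^{-1/2}$, it follows that

$$\beta=\Omega\!\left(\frac{\alpha^3}{\kappa\log k\log T}\right).$$

Take $k=T$, $\theta=1$ and $\eta=T^{3\gamma-2}$, for any $\gamma\in[\frac12,\frac23]$. Then $A_T=\tilde O(T^\gamma)$ and $B_T=\Omega(T^{3\gamma-1})$, so Theorem 1 gives the optimal exponent over this whole range. Taking instead $\eta=\theta=T^{-1/4}$ gives $\alpha=\tilde O(1)$ and $\beta=\Omega(1/\kappa)$, so the power of $\kappa$ is also optimal.

The aware algorithm estimates the take-up $x(c)=P(1|c)$ and the mean $y(c)$ of $r_t\mathbf 1[a_t\ne\bot]$ under arm $c$.

> **Algorithm 2: `SplitOnTakeUp`**
>
> **Input:** $\eta,\theta,T$. Initially the only active interval of arms is $[1,k]$.
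>
> **For** $\ell=0,1,\dots$, until $T$ rounds have been played:
> 1. Set $\epsilon_\ell=2^{-\ell}\eta$ and $m_\ell=\lceil6\theta\epsilon_\ell^{-2}\log T\rceil$.
> 2. *Examine* each active interval $[u,v]$: pull each endpoint $m_\ell$ times to obtain fresh estimates $\hat x,\hat y$. If $u<v$ and $\hat x(v)-\hat x(u)>3\epsilon_\ell$, replace the interval by its two disjoint halves and examine those too.
> 3. Score each active interval by $\hat y(u)$. Discard those more than $7\epsilon_\ell$ below the best score.

*Proof of Theorem 2.* For the lower bound, put mass $\eta/2$ on each of $\nu_j$ and $\nu_{j+1}$. Put mass $\theta-\eta$ on a constant threshold different from both. Set $r(\nu_j,1)=1$ and $r(\nu_{j+1},1)=0$, and set all other rewards to $1/2$. Then $\mu(c)=\frac12+\frac\eta4\mathbf 1[c=j]$, and Lemma 3 applies.

For the upper bound, note that $y-\mu$ is constant and that $x$ is nondecreasing, with $x(k)-x(1)\le\eta$. Only patients who change treatment change reward, so

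$$|y(c)-y(c')|\le|x(c)-x(c')|.$$

Both estimates average Bernoulli variables of mean at most $\theta$, and $\epsilon_\ell\le\theta$. By Bernstein's inequality, each errs by more than $\epsilon_\ell$ with probability at most $2\exp(-m_\ell\epsilon_\ell^2/(3\theta))\le2T^{-2}$. There are at most $2T$ estimates, so such errors contribute at most $4\eta\le4(\eta\theta)^{1/3}$ to the regret. Assume from now on that none occurs.

In phase $\ell$, a split interval has $x(v)-x(u)>\epsilon_\ell$, and an unsplit interval has $x(v)-x(u)\le5\epsilon_\ell$. Let $y^*=\max y$. An active interval containing an optimal arm scores at least $y^*-6\epsilon_\ell$. No score exceeds $y^*+\epsilon_\ell$, so this interval survives. Every survivor scores at least $y^*-13\epsilon_\ell$, so all its arms are within $19\epsilon_\ell$ of optimal. Hence each pull in phase $\ell$ costs at most $38\epsilon_\ell$. This also holds in phase $0$, where every gap is at most $\eta$.

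The intervals form a binary tree of depth $d=\lceil\log_2k\rceil$. An interval examined in phase $\ell$ is either the root or a child of an interval on which $x$ increases by more than $\epsilon_\ell$. Each depth has at most $\eta/\epsilon_\ell$ such parents. So the phase examines at most $3d\eta/\epsilon_\ell$ intervals and has regret $O(d\eta\theta\epsilon_\ell^{-2}\log T)$.

For any $\epsilon>0$, sum this over the phases with $\epsilon_\ell\ge\epsilon$, and charge $38\epsilon$ to each later round. The total is $O(d\eta\theta\epsilon^{-2}\log T+\epsilon T)$. Choose $\epsilon^3=d\eta\theta(\log T)/T$. ∎

The same behaviors show why Theorem 1 assumes convexity.

**Example 1 (a nonconvex model).** Let $k=T\ge5$. For $j\in[k]$, let $P_j$ be the equal mixture of $\nu_1,\nu_j,\nu_{j+1},\nu_{k+1}$, and let $\mathcal P=\{P_1,\dots,P_k\}$. Take-up equals $1/4$, $1/2$ or $3/4$ according as $c<j$, $c=j$ or $c>j$. In particular, the model has overlap $1/4$.

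An aware player finds $j$ by binary search in $O(\log^2T)$ rounds, with error probability at most $1/T$. It then faces at most three distinct arms, so $A_T=O(\sqrt T)$. However, Lemma 1 and the rewards in the last proof give hidden arms of height $1/8$. Thus $B_T\ge T/16$.

### 4.2 A known population

A small misspecification can be amplified by the square root of the dimension in a linear bandit (Lattimore, Szepesvári and Weisz, 2020). We build a population in which the linear part and the misspecification involve different treatments, so that an aware player can separate them. The construction uses the polynomial designs of Nisan and Wigderson (1994).

**Theorem 3 (the square is attained).** *For each prime $s\ge5$ there is a single population with four treatments, $s^4$ arms and overlap $1/8$ such that, at $T=s^{10}$,*

$$\alpha=O(s\sqrt{\log s}),\qquad\beta\ge s^2/32 .$$

*Proof.* The arms are the polynomials of degree at most $3$ over $\mathbb F_s$. Let $\lambda=1/(8s^4)$. The population has three parts.

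- For each $(x,y)\in\mathbb F_s^2$, a behavior $\nu_{x,y}$ of mass $\lambda$ takes treatment $1$ if $c(x)=y$, and treatment $0$ otherwise.
- For each arm $b$, a behavior $\nu_b$ of mass $3\lambda$ takes treatment $3$ if $c=b$, and treatment $2$ otherwise.
- The remaining mass, at least $1/2$, is shared equally by the four constant behaviors.

Fix an arm $j$. Let $z(b)$ count the points where $b$ and $j$ agree, so that $z(b)\le3$ for $b\ne j$. Set $r(\nu_{x,j(x)},1)=1$ for all $x$, and $r(\nu_b,3)=\frac12-z(b)/6$ for $b\ne j$. Set all other rewards to $1/2$. The two contributions cancel on every arm except $j$, giving $\mu(c)=\frac12+\frac{s\lambda}2\mathbf 1[c=j]$. Lemma 3 with $h=1/(16s^3)$ yields $B_T\ge s^7/32$.

An aware player can maximize $r_t\mathbf 1[a_t\le1]$ instead of $r_t$. For any reward table, the mean of this quantity is linear in $d=s^2+1$ known features: a constant and the indicators $\mathbf 1[c(x)=y]$. It differs from $\mu(c)$ by a constant, up to an error of $3\lambda$.

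A $d$-dimensional stochastic linear bandit with $k$ arms and rewards in $[0,1]$ admits regret $O(\sqrt{dT\log(kT)})$ (Lattimore and Szepesvári, 2020, Theorem 22.1). Hence $A_T\le O(s^6\sqrt{\log s})+6\lambda T=O(s^6\sqrt{\log s})$. Divide both bounds by $\sqrt T=s^5$. ∎

## 5 Conclusions

We have determined, up to logarithms, the largest worst-case benefit of observing compliance in convex models with constant overlap. Ignoring compliance at most cubes the regret measured in units of $\sqrt T$, and at most squares it when the population is known. The extremal model for the cube is the familiar one in which nobody defies advice.

Our blind algorithm comes from the minimax theorem, and we do not claim that it is computationally efficient. We have not determined the exact logarithmic factors, or the best exponent for a known population with exactly three treatments.

## Appendix: No Large Diagonals

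This section proves Lemma 2 in three steps. First, a good aware player forces any signal that is large on one arm to be visible under a fixed sampling distribution. Second, this places the signals of a population close to a space of dimension $n$. Third, a large diagonal would produce, after mixing, a population whose signals are far from every such space.

Call $P\in\mathcal P$ *regular* if every nonzero $P(a|c)$ is at least $\kappa/2$. Let $C=20\alpha\sqrt{2/\kappa}$, so that $5C^2\le n$. For a distribution $p$ on arms, write $\|g\|_p^2=\sum_{c,a}p(c)g(c,a)^2$.

The first step is a change of measure of the kind used by Foster et al. (2021).

**Lemma 4.** *For each regular $P$ there is a distribution $p$ on arms such that $\bar g(c)\le\delta+C\|g\|_p$ for all $g\in Z_P$ and all $c$.*

*Proof.* Fix a minimax aware player, and let $J$ be the arm it pulls in a uniformly random round. Let $p$ be the law of $J$ under the null instance $(P,r\equiv\frac12)$. For $g\in Z_P$, define

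$$\chi^2=\sum_cp(c)\sum_{a:\,P(a|c)>0}\frac{g(c,a)^2}{P(a|c)}\le\frac2\kappa\|g\|_p^2 .$$

Suppose first that $\chi\le T^{-1/2}$. We claim that $h:=\max_c\bar g(c)\le\delta$, and may assume $h>0$.

Let $w$ represent $g$ as in Definition 4. The alternative instance $(P,\frac12+\frac w4)$ has mean vector $\frac12+\frac14\bar g$. Given the arm, the treatment has the same law under both instances. Given $(c,a)$, the mean reward under the alternative is $\frac12+g(c,a)/(4P(a|c))$, and $|g(c,a)|\le P(a|c)$.

By (2) and the chain rule, the relative entropy of the null history with respect to the alternative history is at most $T\chi^2/6\le1/6$. So the two laws of $J$ are within total variation distance $1/2$.

Under the alternative, the regret bound gives $\mathbb E[h-\bar g(J)]\le4\alpha/\sqrt T$. Under the null, Cauchy–Schwarz gives $\mathbb E|\bar g(J)|\le\chi\le1/\sqrt T$. By Markov's inequality,

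$$\frac12\le\Pr_{\rm alt}\big[\bar g(J)\le\tfrac h2\big]+\Pr_{\rm null}\big[\bar g(J)>\tfrac h2\big]\le\frac{8\alpha+2}{h\sqrt T}.$$

Hence $h\le\delta$.

For general $g$, apply this to $g/\max\{1,\chi\sqrt T\}\in Z_P$. We obtain $h\le\delta+20\alpha\chi\le\delta+C\|g\|_p$. ∎

**Lemma 5.** *Let $P$ be regular and let $c_1,\dots,c_N$ be arms. There is a subspace $V\subseteq\mathbb R^N$ of dimension at most $n$ such that, for every $g\in Z_P$, the vector $(\bar g(c_j))_{j}$ is within Euclidean distance $3\delta\sqrt N$ of $V$.*

*Proof.* Take $p$ from Lemma 4. Let $H$ be the Hilbert space of functions on $\operatorname{supp}(p)\times\mathcal A$ with norm $\|\cdot\|_p$. We regard signals as elements of $H$ by restriction. For each arm $c$, Lemma 4 states that

$$\max_{g\in Z_P}\ \min_{\|u\|_p\le C}\ \big(\bar g(c)-\langle u,g\rangle\big)\le\delta .$$

By the minimax theorem, a single $u_c\in H$ with $\|u_c\|_p\le C$ satisfies $\bar g(c)-\langle u_c,g\rangle\le\delta$ for all $g\in Z_P$. Write $u_c=\sum_au_{c,a}$, where $u_{c,a}$ is supported on column $a$. For $g\in Z_P$, put

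$$e(c,a)=g(c,a)-\langle u_{c,a},g\rangle.$$

Changing the sign of column $a$ of $g$ changes the sign of $e(\cdot,a)$ and leaves the other columns of $e$ alone. Since $Z_P$ is closed under these changes,

$$\sum_a|e(c,a)|\le\delta\quad\text{for every }c.\tag{3}$$

In particular, $\|e\|_p\le\delta$.

Define linear maps $K:H\to H$ and $G:H\to\mathbb R^N$ by

$$(Kx)(c,a)=\langle u_{c,a},x\rangle,\qquad(Gx)_j=\langle u_{c_j},x\rangle/\sqrt N .$$

Then $\operatorname{tr}K^*K=\sum_cp(c)\|u_c\|_p^2\le C^2$, and likewise $\operatorname{tr}G^*G\le C^2$. Let $W$ be spanned by the eigenvectors of $4K^*K+G^*G$ with eigenvalue above $1$. Then $\dim W\le5C^2\le n$.

Let $Q$ be the orthogonal projection onto $W$, and let $R=I-Q$. By construction, the operator norms satisfy $\|KR\|\le1/2$ and $\|GR\|\le1$. So $M=(I-KR)^{-1}$ exists and $\|M\|\le2$.

In $H$ we have $g=Kg+e$, which rearranges to $g=M(KQg+e)$. Therefore

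$$Gg=GQg+GRg=(G+GRMK)\,Qg+GRMe .$$

The first term lies in $V:=(G+GRMK)W$, which does not depend on $g$. The second has norm at most $2\delta$. Finally, (3) shows that $(\bar g(c_j))_j/\sqrt N$ is within distance $\delta$ of $Gg$. ∎

The last step uses a variant of the trace argument showing that nearly diagonal matrices have high rank (Alon, 2009).

*Proof of Lemma 2.* Let $D$ be the $N\times N$ matrix with entries $D_{ij}=f_i(c_j)$. Write $f_i=\bar g_i$, where $g_i\in Z_{P_i}$ and $P_i\in\mathcal P$. By convexity and overlap, the population

$$P=\frac12P^\circ+\frac1{2N}\sum_{i=1}^NP_i$$

belongs to $\mathcal P$ and is regular. Let $\Pi$ be the orthogonal projection onto the subspace $V$ that Lemma 5 provides for $P$ and $c_1,\dots,c_N$. We claim that

$$\sqrt N\,\|D(I-\Pi)\|_F\le n\Delta,\tag{4}$$

where $\|\cdot\|_F$ is the Frobenius norm.

Suppose first that $|\mathcal P|=1$. Then each $g_i$ lies in $Z_P$, so each row of $D(I-\Pi)$ has norm at most $3\delta\sqrt N$. The left side of (4) is at most $3\delta N^{3/2}\le9\delta n^{3/2}=n\Delta$.

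Otherwise, use Lemma 1 with the signal $0\in Z_{P^\circ}$. It gives $\frac1{2N}\sum_i\sigma_ig_i\in Z_P$ for every $\sigma\in\{-1,1\}^N$. Hence

$$\|\sigma^{\top}D(I-\Pi)\|_2\le6\delta N^{3/2}.$$

Averaging the square over $\sigma$ gives $\|D(I-\Pi)\|_F\le6\delta N^{3/2}$. The left side of (4) is then at most $6\delta N^2=24\delta n^2=n\Delta$. This proves (4).

Now let $h=\min_iD_{ii}$, which we may assume is positive. The numbers $1-\Pi_{ii}$ are nonnegative and sum to at least $N-n=n$. Also $\|\Pi\|_F\le\sqrt n$. By Cauchy–Schwarz and (4),

$$nh\le\sum_iD_{ii}(1-\Pi_{ii})=\operatorname{tr}\big(D(I-\Pi)\big)+\sum_{i\ne j}D_{ij}\Pi_{ji}\le n\Delta+\sqrt n\Big(\sum_{i\ne j}D_{ij}^2\Big)^{1/2}.$$

Divide by $n=N/2$. ∎
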